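# THE EFFICIENCY OF MONOTONE MEDIAN REGRESSION WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a non-decreasing regression function $m$ be observed $r$ times at each of $n$ points, with independent errors having a common symmetric distribution. We compare the monotone median estimator $\hat m$ with the monotone least squares estimator $\hat\mu$.

If the errors are unimodal, then
$$P[|\hat m-m|>223x]\le C\,P[|\hat\mu-m|>x]$$
at every observation point, for all $n,r,m$ and $x>0$. The constant $C$ is absolute and no moments are assumed.

For a fixed error law with finite variance $\sigma^2$ and density $0<f(0)<\infty$ at the origin, the ratio of the summed mean squared errors lies asymptotically between $\gamma^\kappa$ and $\gamma$. Here $\gamma=(2f(0)\sigma)^{-2}$ and $\kappa>0$ is absolute. This holds uniformly over all monotone functions as $r\to\infty$, and over those with a given bound on their range as $n\to\infty$. For unimodal errors it yields the sharp bound 3. Examples show that the errors cannot be allowed arbitrary unequal variances, and that the bound 3 fails at single points.

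## 1. Introduction and summary

Suppose that at each of the points $t_1<\dots<t_n$ we take $r$ observations
$$Y_{ih}=m_i+\varepsilon_{ih},\qquad h=1,\dots,r,$$
where $m_1\le\dots\le m_n$. Except in Example 4.1, the errors are independent with a common distribution function $F$ that is symmetric about zero. Write $A[j,l]$ and $M[j,l]$ for the average and the median of the observations at $t_j,\dots,t_l$. In an even sample the median is the midpoint of the two central values. The estimators of Brunk (1970) and of Cryer, Robertson, Wright and Casady (1972) are
$$\hat\mu_i=\max_{j\le i}\min_{l\ge i}A[j,l],\qquad \hat m_i=\max_{j\le i}\min_{l\ge i}M[j,l].\tag{1.1}$$
In both, the maximum and the minimum may be interchanged.

Which should be used? Cryer et al. compared the errors at single points, and also the sums
$$R(\hat\mu)=\sum_iE(\hat\mu_i-m_i)^2,\qquad R(\hat m)=\sum_iE(\hat m_i-m_i)^2 .$$
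They regarded these moments as intractable and used simulation. They found a small advantage for $\hat\mu$ under normal errors and for $\hat m$ under bilateral exponential errors.

For a single location parameter the answer is classical. The ratio of the asymptotic variances of the median and the mean is
$$\gamma=\frac1{4f(0)^2\sigma^2},$$
where $f(0)=F'(0)$. Hodges and Lehmann (1956) showed that $\gamma\le3$ for unimodal $F$.

For monotone regression, the limit laws of Brunk (1970), Wright (1984) and Álvarez and Yohai (2012) permit a comparison at a fixed point where $m$ has a prescribed local shape. Where the derivative is positive the ratio is $\gamma^{2/3}$. Mösching and Dümbgen (2020) give rates for monotone quantile estimators under Hölder conditions.

More is known about $\hat\mu$ alone. Zhang (2002) and Bellec (2018) bound its risk from above, and Soloff, Guntuboyina and Pitman (2019) evaluate it for constant $m$. Shang (2026) determines its total error up to constants for every $m$ under normal errors. Mallick, Sarkar and Kuchibhotla (2023) give limit laws for triangular arrays. To our knowledge, the error of one of the estimators (1.1) has not been compared with the actual error of the other uniformly in the regression function. We give two such comparisons.

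In Section 2 we assume only that $F$ is unimodal. Theorem 2.5 states that, for an absolute constant $C$,
$$P[|\hat m_i-m_i|>223x]\le C\,P[|\hat\mu_i-m_i|>x]\tag{1.2}$$
for all $F,n,r,m,i$ and $x>0$. The main step is a lower bound on the error of $\hat\mu_i$ that holds for every symmetric $F$. Its difficulty is that, with heavy tails, distant observations can determine $\hat\mu_i$. One must show that they cannot hold it close to $m_i$.

In Section 3 we find the sharp large sample constant for the summed risk. Fix $F$ with $\sigma^2<\infty$ and $0<f(0)<\infty$. Let $n,r$ and $m$ vary in any way such that
$$r\to\infty,\qquad\text{or}\qquad n\to\infty\ \text{ and }\ m_n-m_1=o(\log n).\tag{1.3}$$
Then every limit point of $R(\hat m)/R(\hat\mu)$ lies between $\gamma^\kappa$ and $\gamma$, where $\kappa\in(0,1]$ is absolute, and $\gamma$ is attained (Corollary 3.5). So the error law alone decides which estimator is better, and the bound of Hodges and Lehmann survives with its exact constant.

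The result of Section 3 applies to other monotone M-estimators as well. Let $\psi$ be odd, non-decreasing and not identically zero. For a sample $\{y\}$, let $T$ be the midpoint of
$$\sup\{\lambda:\textstyle\sum\psi(y-\lambda)>0\}\quad\text{and}\quad\inf\{\lambda:\textstyle\sum\psi(y-\lambda)<0\},$$
and put $\hat T_i=\max_{j\le i}\min_{l\ge i}T[j,l]$. The scores $\psi(y)=y$ and $\psi(y)=\operatorname{sign}y$ give (1.1).

Section 4 contains two examples that mark the limits of these results. We make no attempt to optimize $C$ or $\kappa$, and the values our proofs give are very poor.

## 2. Error probabilities

Let $A_l$, $M_l$ and $T_l$ denote the average, the median and the statistic $T$ of the first $l$ terms of an independent sequence $\varepsilon_1,\varepsilon_2,\dots$ with law $F$. Put $H(z)=P[|\varepsilon_1|\le z]$. We call $F$ *unimodal* if $H$ is concave on $[0,\infty)$.

Set $m_j=-\infty$ for $j<1$ and $m_j=\infty$ for $j>n$, and define
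$$k_i(y)=\min\{k\ge1:\ m_{i+k}-m_i>y\ \text{ or }\ m_i-m_{i-k}>y\}.$$
This is non-decreasing and right continuous in $y$, and $k_i(y)\le i$.

We use two standard inequalities. If the $\xi_j$ are independent fair signs and the numbers $z_j$ are not all zero, the Paley–Zygmund inequality gives
$$P\Big[\sum z_j\xi_j>\tfrac12\big(\sum z_j^2\big)^{1/2}\Big]\ge\tfrac3{32}.\tag{2.1}$$
If $S_l$ are the partial sums of independent centered variables $X_l$, and $B$ is positive and non-decreasing, then (Hájek and Rényi (1955))
$$P[|S_l|>B(l)\text{ for some }l]\le\sum_l \operatorname{Var}X_l/B(l)^2.\tag{2.2}$$

The first lemma, and the passage to signs in the second, follow the proof of Theorem 2.3 of Cryer et al. (1972).

**LEMMA 2.1.** *For $y,z>0$,*
$$P[|\hat T_i-m_i|>y+z]\le2P\big[\sup\nolimits_{l\ge rk_i(y)}T_l>z\big].$$

PROOF. Let $l=i+k_i(y)-1$. Then $\hat T_i\le\max_{j\le i}T[j,l]$, and $m_j\le m_i+y$ for $j\le l$. The statistic $T$ is monotone in the observations and translation equivariant. Hence $\hat T_i-m_i-y$ is at most the maximum of $T$ over nested sets of at least $rk_i(y)$ errors. For the other tail use $\hat T_i\ge\min_{l\ge i}T[i-k_i(y)+1,l]$ and symmetry. ∎

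**LEMMA 2.2.** *For $N\ge1$ and $z>0$,*
$$P\big[\sup\nolimits_{l\ge N}M_l>z\big]\le(1-H(z)^2)^{\lceil N/2\rceil}.\tag{2.3}$$
*If $F$ is unimodal and $z=220x$, the right side is at most $22\,P[A_N>7x]$.*

PROOF. Put $h=H(z)$ and $p=P[\varepsilon_1>z]=(1-h)/2$. We may assume $p>0$. Let $\xi_j=1$ if $\varepsilon_j>z$, and $\xi_j=-1$ otherwise.

If $M_l>z$, then $\xi_1+\dots+\xi_l\ge0$. When $l$ is odd, the same then holds with $l+1$ in place of $l$. The products $\prod_{j\le l}((1-p)/p)^{\xi_j/2}$ form a supermartingale with means $(1-h^2)^{l/2}$. The maximal inequality, applied from time $2\lceil N/2\rceil$, gives (2.3).

Now let $F$ be unimodal, so that $h>0$, and let $z=220x$.

Suppose first that $h\le\frac12$. Concavity gives $H(z/(2h))\le\frac12$. Among $g$ errors, therefore, at least $g/2$ exceed $z/(2h)$ in absolute value with probability at least $\frac12$. Conditioning on the absolute values and using (2.1),
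$$P\big[A_g>z/(4h\sqrt{2g})\big]\ge\tfrac3{64}.$$
For $g\le g_0=\lceil7/h^2\rceil$ we have $h^2g\le7.25$, so the threshold exceeds $14x$. This settles the case $N\le g_0$.

If $N>g_0$, form $\lfloor N/g_0\rfloor$ groups of size $g_0$. They contain at least half of the errors. Require each group average to exceed $14x$ and the remaining sum to be non-negative. Then
$$P[A_N>7x]\ge\tfrac12(3/64)^{Nh^2/7}\ge\tfrac12e^{-Nh^2/2}\ge\tfrac12(1-h^2)^{\lceil N/2\rceil}.$$

Suppose next that $h>\frac12$. Then $w=1-h^2<\frac34$ and $p\ge w/4\ge w^6$. Let $g=\lceil N/30\rceil$. Require the first $g$ errors to exceed $z$ and the remaining sum to be non-negative. This gives
$$P[A_N>7x]\ge\tfrac12p^g\ge\tfrac18w^{1+6(g-1)}\ge\tfrac18w^{\lceil N/2\rceil}.\qquad∎$$

The next lemma says that a symmetric random walk which seldom crosses a convex boundary has a fixed chance of staying below a fraction of that boundary.

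**LEMMA 2.3.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Let $S_l=X_1+\dots+X_l$ have independent, identically distributed, symmetric steps. Let $B(0),\dots,B(N)$ be positive, non-decreasing and convex. If*
$$P[S_l>B(l)\text{ for some }l\le N]\le\tfrac1{16},$$
*then $P[S_l\le B(l)/8\text{ for all }l\le N]\ge\delta$.*

PROOF. We first bound $E\Phi(|X_1|)$, where
$$\Phi(t)=\sum_{l=1}^N\min(1,t^2/B(l)^2).$$

Condition on the absolute values of the steps. Suppose $|X_l|>B(l)$ for some $l$, and take the first such $l$. With conditional probability at least $\frac14$ we have $X_l>0$ and $S_{l-1}\ge0$, and the boundary is crossed. So such an $l$ exists with probability at most $\frac14$. By independence,
$$\sum_{l=1}^NP[|X_1|>B(l)]\le\log\tfrac43<1.\tag{2.4}$$

Let $q=B(0)$, and let $L_0$ be the number of $l\ge1$ with $B(l)\le2q$. Since $P[S_{L_0}>2q]\le\frac1{16}$, inequality (2.1) gives $P[\sum_{l\le L_0}X_l^2>16q^2]\le\frac23$. The variable $Z=\sum_{l\le L_0}\min(1,X_l^2/q^2)$ thus satisfies $P[Z\le16]\ge\frac13$. Also $\operatorname{Var}Z\le EZ$, so Chebyshev's inequality yields
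$$L_0\,E\min(1,X_1^2/q^2)=EZ\le25.\tag{2.5}$$

Suppose that $u\ge2q$ and that $B(l)\ge u$ for all $l>L$. Convexity gives $B(l)\ge lu/(2L+2)$ for $l>L$, and hence
$$\sum_{l>L}B(l)^{-2}\le8(L+1)/u^2.$$
For $t>2q$, take $u=t$ and $L=\#\{l\ge1:B(l)<t\}$. This gives $\Phi(t)\le9L+8$. For $t\le2q$, take $u=2q$ and $L=L_0$. This gives
$$\Phi(t)\le(3L_0+2)t^2/q^2\le12L_0\min(1,t^2/q^2)+8.$$
By (2.4) and (2.5), $E\Phi(|X_1|)\le317$.

Now put $z_l=\min(1,64X_l^2/B(l)^2)$, so that $E\sum z_l\le64\cdot317$. Condition again on the absolute values. Divide $1,\dots,N$ greedily into consecutive groups, each of which is a single index or has $\sum z_l\le\frac14$. Any two adjacent groups have total greater than $\frac14$. So the number $G$ of groups is at most $8\sum z_l+1$.

Call a group good if the sum of its steps is non-positive and, for each $l$ in the group, the sum of its steps up to $l$ is at most $B(l)/8$. By symmetry and (2.2), each group is good with conditional probability at least $\frac14$, independently of the others. If all groups are good, then $S_l\le B(l)/8$ for all $l$. By Jensen's inequality this has probability at least $4^{-EG}$, and $EG$ is bounded by an absolute constant. ∎

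**THEOREM 2.4.** *For every symmetric $F$, all $n,r,m,i$ and all $x>0$,*
$$P[|\hat\mu_i-m_i|>x]\ge\frac{\delta}{32}\,P\big[A_{rk_i(3x)}>7x\big].$$

PROOF. By averaging the observations at each point we may take $r=1$. Consider the two profiles
$$c_j^-=m_i-m_{i-j}\quad(0\le j<i),\qquad c_j^+=m_{i+j}-m_i\quad(0\le j\le n-i).$$
For a profile $c$, let $k(c)$ be the number of its terms not exceeding $3x$. Then $k=k_i(3x)$ is the smaller of $k(c^-)$ and $k(c^+)$. With $X_0,X_1,\dots$ independent and of law $F$, put
$$U(c)=\max_{l\ge0}\sum_{j=0}^l(X_j-c_j-x),\qquad V(c)=\max_{l\ge0}\sum_{j=1}^l(X_j-c_j+x),$$
where $l$ runs over the indices of $c$.

By (1.1), $\hat\mu_i>m_i+x$ if and only if
$$\max_{j\le i}\sum_{g=j}^{i}(Y_g-m_i-x)>\max_{l\ge i}\sum_{g=i+1}^{l}(m_i+x-Y_g).$$
This is the switching relation of Groeneboom (1985). The two sides are independent, and are distributed as $U(c^-)$ and $V(c^+)$. The lower tail has the same description with the profiles exchanged.

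Let $q(c)$ be the least $q$ with $P[V(c)\le q]\ge\delta$. Then
$$P[|\hat\mu_i-m_i|>x]\ge\delta\big(P[U(c^-)>q(c^+)]+P[U(c^+)>q(c^-)]\big).\tag{2.6}$$
Call a profile $c$ *large* if $q(c)>3xk(c)$.

Suppose neither profile is large. Let $c$ be one with $k(c)=k$, and let $d$ be the other. Then $q(c)\le3kx$ and $U(d)\ge X_0+\dots+X_{k-1}-4kx$. Hence $P[U(d)>q(c)]\ge P[A_k>7x]$, and (2.6) gives the result.

Otherwise let $c$ be a large profile with the greatest $q(c)$, and let $d$ be the other profile. Then
$$q(d)\le\max(q(c),3xk(d)).\tag{2.7}$$
Choose $q$ with $\max(3xk(c),q(c)/2)\le q<q(c)$, and put $B(l)=q+c_1+\dots+c_l$. This sequence is positive, non-decreasing and convex. Since $q\ge3xk(c)$ and $c_j>3x$ for $j\ge k(c)$,
$$B(l)\ge3x(l+1).$$

Write $S_l=X_1+\dots+X_l$. If $S_l\le B(l)/2$ for all $l$, then
$$\sum_{j=1}^l(X_j-c_j+x)\le\tfrac12B(l)-(B(l)-q)+\tfrac13B(l)\le q$$
for all $l$, so $V(c)\le q$. Because $q<q(c)$, this has probability less than $\delta$.

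Lemma 2.3, applied to $4B$, now shows that $S_l>4B(l)$ for some $l$ with probability greater than $\frac1{16}$. With probability greater than $\frac1{32}$ we also have $X_0\ge0$. On that event there are two possibilities.

* If $l<k(d)$, then $U(d)>4B(l)-4x(l+1)\ge2B(l)\ge q(c)$.
* If $l\ge k(d)$, then $U(c)>4B(l)-B(l)-x(l+1)\ge2B(l)\ge q(d)$, by (2.7).

So the two probabilities in (2.6) have sum at least $\frac1{32}$. ∎

**THEOREM 2.5.** *There is an absolute constant $C$ such that, for every symmetric unimodal $F$, all $n,r,m,i$ and all $x>0$,*
$$P[|\hat m_i-m_i|>223x]\le C\,P[|\hat\mu_i-m_i|>x].$$

PROOF. Apply Lemmas 2.1 and 2.2 with $y=3x$ and $z=220x$. They bound the left side by $44P[A_{rk_i(3x)}>7x]$. Now apply Theorem 2.4. ∎

**COROLLARY 2.6.** *Under the hypotheses of Theorem 2.5, for every non-decreasing loss $\ell\ge0$,*
$$E\,\ell(|\hat m_i-m_i|/223)\le C\,E\,\ell(|\hat\mu_i-m_i|).$$

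PROOF. By taking limits, (1.2) also holds at $x=0$ and with weak inequalities inside both probabilities. Integrate over the level sets of $\ell$. ∎

There is no inequality in the opposite direction. For Cauchy errors, Theorem 2.4 bounds $P[|\hat\mu_i-m_i|>x]$ below by a positive number that does not depend on $n,r$ or $m$. The error probabilities of $\hat m_i$ still decrease exponentially in $rk_i$, by Lemmas 2.1 and 2.2.

## 3. Comparisons of risk

We first study least squares under normal errors, and then reduce the other cases to it. Let $\rho_i(s)$ be the mean squared error of $\hat\mu_i$ when the errors are normal with variance $s$, and let $\rho(s)=\sum_i\rho_i(s)$. Define
$$\omega_i(s)=\min\{y>0:\ y^2rk_i(y)\ge s\}.$$
These quantities depend also on $n,r$ and $m$. From the definition,
$$\frac{s}{ri}\le\omega_i(s)^2\le\frac sr,\qquad \omega_i(s)\le\omega_i(\lambda^2s)\le\lambda\,\omega_i(s)\quad(\lambda\ge1).\tag{3.1}$$

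The following lemma is a pointwise counterpart of the bounds of Shang (2026).

**LEMMA 3.1.** *There is an absolute $c>0$ such that $c\,\omega_i(s)^2\le\rho_i(s)\le18\,\omega_i(s)^2$.*

PROOF. Write $\omega=\omega_i(s)$ and $N=rk_i(\omega)\ge s/\omega^2$. The averages $A_l$ form a reversed martingale, so $E\sup_{l\ge N}A_l^2\le4s/N\le4\omega^2$. Lemma 2.1 with $y=\omega$ gives the upper bound.

For the lower bound take $x=\omega/6$ in Theorem 2.4. Since $rk_i(\omega/2)<4s/\omega^2$, the probability on its right side is at least the chance that a standard normal variable exceeds $7/3$. ∎

**THEOREM 3.2.** *For all $n,r$ and $m$, the normal risk $\rho(s)$ is concave in $s$. There is an absolute $\kappa\in(0,1]$ such that*
$$(s'/s)^\kappa\le\rho(s')/\rho(s)\le s'/s\qquad(0<s\le s').\tag{3.2}$$

The upper bound also follows from a general property of projections onto convex sets; see Calamai and Moré (1987). The lower bound uses the ordering.

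PROOF. We may take $r=1$. Fix $z\in\mathbb R^n$, and let $Q(s)$ be the summed squared error of the least squares fit to the data $m+\sqrt s\,z$.

The fit has a jump between $i$ and $i+1$ exactly when
$$\max_{j\le i}A[j,i]<\min_{l>i}A[i+1,l].$$
Divide the data by $\sqrt s$. Since $m$ is non-decreasing, we see that a jump persists when $s$ decreases. So the partition into level sets becomes coarser as $s$ increases.

Let $\Pi$ be the orthogonal projection that averages over these level sets. On an interval of $s$ where the partition is constant,
$$Q(s)=\|\Pi m-m\|^2+s\|\Pi z\|^2.$$
The function $Q$ is continuous, and its slope $\|\Pi z\|^2$ cannot increase when the partition coarsens. Hence $Q$ is concave, with $Q(0)=0$. Taking expectations gives the concavity of $\rho$ and the upper bound in (3.2).

For the lower bound put $\Omega(s)=\sum_i\omega_i(s)^2$. We show that, for every integer $J\ge1$,
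$$\Omega(s)\le\frac{26}J\,\Omega(4J^4s).\tag{3.3}$$
By rescaling $m$ we may take $s=1$. Write $s'=4J^4$ and
$$N_s(y)=\#\{i:\omega_i(s)>y\}=\#\{i:k_i(y)<s/y^2\}.$$
Then $\Omega(s)=\int_0^\infty2yN_s(y)\,dy$, and $N_1(y)=0$ for $y\ge1$.

Suppose $J/\sqrt n\le y<1$. Put $L=y^{-2}$ and $D=\{i:k_i(y)<L\}$. For each $i\in D$ there is a $k<L$ with $m_{i+k}-m_{i-k}>y$. Cut $\{1,\dots,n\}$ into intervals $I$ with $J^2L\le|I|\le3J^2L$.

* If $|D\cap I|\ge6JL$, then $D\cap I$ contains $2J$ points at mutual distances at least $2L$. So $m$ rises by more than $2Jy$ within distance $L$ of $I$. Every $j\in I$ then has $k_j(Jy)<4J^2L$ and is counted in $N_{s'}(Jy)$.
* If $0<|D\cap I|<6JL$, then every $j\in I$ has $k_j(y/2)<4J^2L$ and is counted in $N_{s'}(y/2)$. In this case $|D\cap I|\le6|I|/J$.

Thus
$$N_1(y)\le N_{s'}(Jy)+\frac6JN_{s'}(y/2).$$
For $y<J/\sqrt n$ use $N_1(y)\le n$. Integrating, we obtain
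$$\Omega(1)\le J^2+(J^{-2}+24/J)\,\Omega(s').$$
Since $\Omega(s')\ge\omega_1(s')^2=4J^4$, this proves (3.3).

By (3.3) and Lemma 3.1, there is an absolute $K>1$ such that $\rho(Ks)\ge2\rho(s)$ for all $s$. By concavity the right derivative satisfies
$$\rho'(s)\ge\frac{\rho(Ks)-\rho(s)}{Ks}\ge\frac{\rho(s)}{Ks}.$$
Integration gives (3.2) with $\kappa=1/K$. ∎

Call the score $\psi$ *regular* for $F$ if the following conditions hold.

* (R1) $0<E\psi(\varepsilon_1)^2<\infty$, and $E(\psi(\varepsilon_1+d)-\psi(\varepsilon_1))^2\to0$ as $d\to0$.
* (R2) $E\psi(\varepsilon_1+d)=\beta d+o(d)$ for some $\beta>0$.
* (R3) The variables $N\sup_{l\ge N}T_l^2$, $N\ge1$, are uniformly integrable.

The *asymptotic variance* of a regular score is $v=E\psi(\varepsilon_1)^2/\beta^2$.

**LEMMA 3.3.** *Fix $F$ and a regular score with asymptotic variance $v$. For each $\eta>0$ there is an $\eta'>0$ such that, for all $n,r,m,i$ with $\omega_i(1)\le\eta'$,*
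$$\big|E(\hat T_i-m_i)^2/\rho_i(v)-1\big|\le\eta.$$

PROOF. Take a sequence of problems $(n,r,m,i)$, indexed by $\nu$, along which $\omega=\omega_i(1)\to0$. It suffices to find a subsequence along which the ratio tends to one.

Put $Z_\nu=(\hat T_i-m_i)/\omega$. By Lemma 2.1 and (R3), the variables $Z_\nu^2$ are uniformly integrable. We show that, along a subsequence chosen without reference to $\psi$ or $F$, they have a limit law that depends on $(\psi,F)$ only through $v$. The score $\psi(y)=y$ is regular for normal errors of variance $v$. So $EZ_\nu^2$ and $\rho_i(v)/\omega^2$ will have the same limit, which is positive by Lemma 3.1 and (3.1).

Let $\Delta=r\omega^2\le1$. For $t\ge0$ put
$$a_\nu(t)=\frac{m_i-m_{i-\lfloor t/\Delta\rfloor}}\omega,\qquad b_\nu(t)=\frac{m_{i+1+\lfloor t/\Delta\rfloor}-m_i}\omega.$$
These functions are non-decreasing, with values in $[0,\infty]$. Pass to a subsequence along which $\Delta\to\Delta_0$ and, by Helly's theorem, $a_\nu\to a$ and $b_\nu\to b$ at continuity points.

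Let $\mathcal T=\{0,\Delta_0,2\Delta_0,\dots\}$ if $\Delta_0>0$, and $\mathcal T=[0,\infty)$ if $\Delta_0=0$. In the second case $a,b\le1$ on $[0,1)$, because $k_i(\omega)\ge1/\Delta$.

Fix a real $u$, and give each observation $Y$ the score $(\omega/\beta)\psi(Y-m_i-u\omega)$. Let $\Xi_\nu(l\Delta)$ be the total score at the points $i-l+1,\dots,i$, and let $U_\nu(u)=\max_{l\ge1}\Xi_\nu(l\Delta)$. Let $V_\nu(u)$ be the maximum over $l\ge0$ of minus the total score at $i+1,\dots,i+l$. These two variables are independent, and
$$[U_\nu(u)>V_\nu(u)]\subset[Z_\nu\ge u],\qquad [Z_\nu>u]\subset[U_\nu(u)\ge V_\nu(u)].\tag{3.4}$$

We claim that for $u\notin\{-a(\infty),b(\infty)\}$ they converge in law to
$$\begin{aligned}U(u)&=\sup_{t\in\mathcal T,\ t>0}\Big(\sqrt v\,W(t)-\int_0^t(a+u)\Big),\\ V(u)&=\sup_{t\in\mathcal T}\Big(\sqrt v\,W'(t)-\int_0^t(b-u)\Big),\end{aligned}\tag{3.5}$$
where $W$ and $W'$ are independent Brownian motions and the value $+\infty$ is allowed. We treat $U$; the argument for $V$ is the same.

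Consider a bounded initial range of $t$ on which the $a_\nu$ stay bounded. There $\Xi_\nu(t)$ is a sum of $t/\omega^2$ terms $(\omega/\beta)\psi(\varepsilon+d)$ with $d=O(\omega)$. By (R2), its mean is $-\int_0^t(a_\nu+u)+o(1)$, uniformly in $t$. By (R1) and Kolmogorov's inequality, the centered terms may be replaced by $(\omega/\beta)\psi(\varepsilon)$. Donsker's theorem then gives convergence of the maximum over this range. Exhausting such ranges, we get
$$\liminf P[U_\nu(u)>x]\ge P[U(u)>x]\quad\text{for all }x.$$
If $a(\infty)+u<0$, then $U(u)=\infty$ and the claim is proved.

Suppose $a(\infty)+u>0$. Replace $a_\nu$ by $\min(a_\nu,L)$, where $L>|u|$, and continue the sums past the end of the data with new independent errors. This can only increase the maximum. The new process has bounded variance per unit time. From some fixed time on, its drift is at most $-\alpha$ for a fixed $\alpha>0$ and all large $\nu$. By (2.2), the chance that it exceeds $-\alpha t_1/4$ after a large time $t_1$ is $O(1/t_1)$, uniformly in large $\nu$.

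The new maximum therefore converges in law to the supremum in (3.5) with $\min(a,L)$ in place of $a$. As $L\to\infty$, these suprema decrease to $U(u)$. Indeed, on each Brownian path they are maxima of a decreasing family of continuous functions over a common compact set. This gives the matching upper bound and proves the claim.

Outside $[-a(\infty),b(\infty)]$, exactly one of $U(u)$ and $V(u)$ is infinite. In the interior both are finite, $V$ is non-decreasing, and $U$ is strictly decreasing. The last statement holds because the supremum is attained at some $t>0$. When $\Delta_0=0$, this follows from $\limsup_{t\downarrow0}W(t)/t=\infty$.

Hence $P[U(u)=V(u)]=0$ for all but countably many $u$. By (3.4) and tightness, $Z_\nu$ converges in law to a variable $Z$ with
$$P[Z>u]=P[U(u)>V(u)]\tag{3.6}$$
for all but countably many $u$. This law depends only on $a,b,\Delta_0$ and $v$. ∎

**THEOREM 3.4.** *Fix a symmetric $F$ and a regular score with asymptotic variance $v$. Along any sequence of problems satisfying* (1.3),
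$$R(\hat T)/\rho(v)\to1.\tag{3.7}$$
*If $\hat T'$ comes from a second regular score, with asymptotic variance $v'\le v$, then*
$$(v/v')^\kappa\le\liminf\frac{R(\hat T)}{R(\hat T')}\le\limsup\frac{R(\hat T)}{R(\hat T')}\le v/v'.$$
*For constant $m$ the ratio tends to $v/v'$.*

PROOF. Fix $\eta$ and take $\eta'$ from Lemma 3.3. It suffices to show that the points with $\omega_i(1)>\eta'$ contribute $o(\rho(v))$ to both risks in (3.7). If $r\to\infty$, there are eventually no such points, by (3.1).

In the other case, put $K=\lceil\eta'^{-2}\rceil$. Such a point has $k_i(\eta')\le K$. So either it is within $K$ of an end, or $m_{i+K}-m_{i-K}>\eta'$. By telescoping, the number of these points is at most
$$2K\big(1+(m_n-m_1)/\eta'\big)=o(\log n).$$
Each contributes $O(1/r)$ to either risk, by Lemma 2.1, (R3) and (3.1). On the other hand, Lemma 3.1 and (3.1) give $\rho(v)\ge(cv/r)\log n$. This proves (3.7).

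The bounds on the ratio now follow from Theorem 3.2. For constant $m$, $\rho(s)$ is proportional to $s$. ∎

**COROLLARY 3.5.** *Let $F$ be symmetric, with finite variance $\sigma^2$ and $0<f(0)=F'(0)<\infty$. Under* (1.3), *every limit point of $R(\hat m)/R(\hat\mu)$ lies between $\gamma^\kappa$ and $\gamma$. The limit is $\gamma$ when $m$ is constant. If $F$ is also unimodal, then*
$$\limsup R(\hat m)/R(\hat\mu)\le3,$$
*with equality for uniform errors and constant $m$.*

PROOF. Conditions (R1) and (R2) are immediate for both scores. The asymptotic variance is $\sigma^2$ for the mean and $1/(4f(0)^2)$ for the median. It remains to check (R3).

For the mean, split each error into its parts on $[|\varepsilon|\le K]$ and $[|\varepsilon|>K]$. By Doob's inequality, $\sqrt N\sup_{l\ge N}|A_l|$ is bounded in $L^4$ for the first parts. For the second parts its squared $L^2$ norm is at most $4E[\varepsilon_1^2;|\varepsilon_1|>K]$. Letting $K\to\infty$ gives (R3).

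For the median, choose $c_0,z_0>0$ with $H(z)\ge c_0z$ on $[0,z_0]$, and put $w=\max(\frac12,1-H(z_0)^2)<1$. Apply (2.3), treating $u\le Nz_0^2$ and $u>Nz_0^2$ separately. This gives
$$P\big[N\sup\nolimits_{l\ge N}M_l^2>u\big]\le2e^{-c_0^2u/2}+4\sum_{g\ge1}w^{g/2-1}P[g\varepsilon_1^2>u].$$
The right side does not depend on $N$ and is integrable in $u$. So (R3) holds and Theorem 3.4 applies.

If $F$ is unimodal, then $H(z)\le2f(0)z$. Hence $\sigma^2\ge1/(12f(0)^2)$, that is, $\gamma\le3$. Equality holds for the uniform law. ∎

Relation (3.7) also carries normal theory over to medians with no loss in the constants. For example, let $p(\theta)$ be the number of distinct values of a non-decreasing vector $\theta$. Bellec (2018) proved that
$$\rho(s)\le\min_\theta\Big\{\|\theta-m\|^2+\frac sr\,p(\theta)\log\frac{en}{p(\theta)}\Big\}.$$
Under the hypotheses of Corollary 3.5, $R(\hat m)$ is therefore at most $1+o(1)$ times the right side, evaluated at $s=1/(4f(0)^2)$.

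## 4. Examples

**Unequal variances.** The model of Cryer et al. lets the error distribution change from point to point. In that generality no constant bounds the ratio of the risks, even for normal errors.

**EXAMPLE 4.1.** Take $r=1$ and $n=2N+w$. Let $m$ be 0 at the first $N+w$ points and 1 at the last $N$. Let the errors vanish at the $2N$ outer points. At the middle points let them be independent centered normal variables $X_1,\dots,X_w$, with standard deviations $K,K^2,\dots,K^w$.

Put $D=\sum|X_j|$. By (1.1), all values of $\hat\mu$ lie in $[-D/N,1+D/N]$. They are at most 0 at the first $N$ points and at least 1 at the last $N$.

Suppose $X_l<-\sum_{g<l}|X_g|$ for some $l\ge j$. Then every average ending at the $l$th middle point is negative, so $\hat\mu\le0$ at the $j$th middle point. As $K\to\infty$, the probability that there is no such $l$ tends to $2^{-(w-j+1)}$. Therefore
$$\limsup_{K\to\infty}\ \limsup_{N\to\infty}R(\hat\mu)\le1.$$

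Now let $\xi_j=\operatorname{sign}(X_j-\frac12)$. If $\xi_1+\dots+\xi_l>0$ for all $l$ with $w/2\le l\le w$, then $\hat m\ge\frac12$ on the second half of the middle points. As $K\to\infty$ the signs become fair. For fair signs, Donsker's theorem shows that the probability of this event is bounded away from zero in $w$. So for large $K$, $R(\hat m)$ is at least a constant multiple of $w$.

Thus $R(\hat m)/R(\hat\mu)$ is unbounded. Neither estimator moves by more than the largest change in an observation, so the zero variances can be replaced by small positive ones.

**Single points.** The sharp constant of Corollary 3.5 depends on summing over the observation points.

**EXAMPLE 4.2.** Take $r=1$, $n=i^2$ and $0<\theta<1$. Let $m_j=0$ for $j\le i$ and $m_j=\theta/\sqrt i$ for $j>i$, and let $i\to\infty$.

In the proof of Lemma 3.3 we then have $\omega=1/\sqrt i$ and $b\equiv\theta$. The function $a$ is 0 on $[0,1)$ and infinite afterwards. For $u<\theta$, the variable $V(u)$ is exponential with rate $2(\theta-u)/v$, and $Z\le\theta$. By (3.6) and scaling,
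$$i\,E(\hat T_i-m_i)^2\to v\,g(\theta/\sqrt v),$$
where
$$g(\theta)=\int_0^\infty2u\,Ee^{-2(\theta+u)G_u}\,du+O(\theta^2),\qquad G_u=\max_{t\le1}(W(t)+ut).$$
Since $G_u>0$ and $Ee^{-uG_u}\le e^{-u^2/2}$, the right derivative $g'(0)$ is finite and negative.

If $\gamma>1$ and $\theta$ is small, the limiting ratio of the mean squared errors at $t_i$ is therefore
$$\gamma\,\frac{g(\theta/(\sigma\sqrt\gamma))}{g(\theta/\sigma)}>\gamma.$$
For uniform errors it exceeds 3. By Corollary 2.6 it never exceeds an absolute constant when $F$ is unimodal.

To summarize, suppose the errors have a common symmetric law satisfying the hypotheses of Corollary 3.5, and the sample is large in the sense of (1.3). Then the choice between $\hat\mu$ and $\hat m$ can be made as in the one-sample problem, whatever the shape of the regression function. Under normal errors $\hat\mu$ is better, by a factor bounded away from 1 and at most $\pi/2$. Under bilateral exponential errors $\hat m$ is better, by a factor bounded away from 1 and at most 2. This is the pattern that Cryer et al. saw in their simulations.

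We do not know the best value of $\kappa$. Nor do we know whether $R(\hat m)\le3R(\hat\mu)$ holds for every sample size when $F$ is symmetric and unimodal.

## REFERENCES

[1] ÁLVAREZ, E. E. and YOHAI, V. J. (2012). M-estimators for isotonic regression. *J. Statist. Plann. Inference* **142**. arXiv:1105.5065.

[2] BELLEC, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46** 745–780.

[3] BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*, Cambridge Univ. Press, 177–195.

[4] CALAMAI, P. H. and MORÉ, J. J. (1987). Projected gradient methods for linearly constrained problems. *Math. Programming* **39** 93–116.

[5] CRYER, J. D., ROBERTSON, T., WRIGHT, F. T. and CASADY, R. J. (1972). Monotone median regression. *Ann. Math. Statist.* **43** 1459–1469.

[6] GROENEBOOM, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 539–555.

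[7] HÁJEK, J. and RÉNYI, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6** 281–283.

[8] HODGES, J. L. and LEHMANN, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

[9] MALLICK, S., SARKAR, S. and KUCHIBHOTLA, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

[10] MÖSCHING, A. and DÜMBGEN, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Statist.* **14** 24–49.

[11] SHANG, Z. (2026). On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

[12] SOLOFF, J. A., GUNTUBOYINA, A. and PITMAN, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Statist.* **13** 3243–3253.

[13] WRIGHT, F. T. (1984). The asymptotic behavior of monotone percentile regression estimates. *Canad. J. Statist.* **12** 229–236.

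[14] ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* **30** 528–555.
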